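\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\belady}{\mathrm{Belady}}
\newcommand{\marker}{\mathrm{Marker}}
\newcommand{\shadow}{\mathrm{Shadow}}

\title{A simple proof for caching\\ with a reduced number of predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SE24} showed that $O(f(\log k))\,\OPT$ action predictions suffice for a
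caching algorithm to be $1$-consistent, $O(\log k)$-robust and
$O(f^{-1}(\eta/\OPT))$-smooth. We give a short, self-contained proof of their
theorem. Our algorithm simulates the classical marking algorithm, unmodified,
and takes the predictor's advice only when this simulation or the offline
optimum has a page fault. One counting inequality then reduces the analysis to
the textbook fault probabilities of the marking algorithm. Each query reports
at most one page, and the guarantee depends only on how many predictions are
wrong, not on the size of their errors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In caching \citep{ST85}, requests to pages arrive one by one and must be served
from a cache with room for $k$ pages. A request to a page outside the cache is
a \emph{page fault}: the page is loaded and another one is evicted. The goal is
to keep the number of page faults close to the offline optimum $\OPT$. Without
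information about the future, the best possible competitive ratio is
$\Theta(\log k)$, and the randomized algorithm $\marker$ attains it
\citep{FKLMSY91}.

A learning-augmented algorithm \citep{LV21} may also consult a predictor of
unknown quality. It is judged by its competitive ratio in three situations.

\emph{Consistency:} all predictions are correct.

\emph{Robustness:} the predictions are arbitrary.

\emph{Smoothness:} the predictions have a given total error $\eta$.

Since predictions can be expensive, \citet{IKPP22} asked how few of them are
enough. \citet{SE24} answered this question for the \emph{action predictions}
of \citet{ACEPS20}, which here describe the cache of the optimal offline
algorithm $\belady$. The purpose of this paper is to simplify the proof of
their main theorem.

\subsection{Our results}

We prove Theorem~1.1 of \citet{SE24} in the following form. Throughout, $\log$
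is the binary logarithm.

\begin{theorem}
\label{thm:main}
Let $f$ be increasing and convex, with $f(0)=0$ and $f(i)\le 2^i-1$ for all
integers $i\ge0$. There is a randomized caching algorithm which uses
$O(f(\log k))\,\OPT$ action predictions in every run and whose expected cost is
at most
\[
\min\Big\{\,1+24\,f^{-1}\Big(\frac{\eta}{\OPT}\Big),\;\;12+4\ln k\,\Big\}
\cdot\OPT,
\]
where $\eta$ is the total error of the received predictions with respect to
$\belady$. In particular, the algorithm is $1$-consistent and
$O(\log k)$-robust.
\end{theorem}

The first bound is the smoothness $O(f^{-1}(\eta/\OPT))$, with the unavoidable
additive $1$ written out. As in the original theorem, the number of predictions
counts both the queries and the page indices reported in them. Its hidden
constant is $O(1/f(1))$. This is an absolute constant when $f$ maps integers to
integers, as it does in the original algorithm. Table~\ref{tab:f} lists some
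special cases.

\begin{table}[t]
\centering
\caption{Examples of the trade-off. For the first row, where $\epsilon>0$ is
any constant, see the end of Section~\ref{sec:smooth}.}
\label{tab:f}
\medskip
\begin{tabular}{lcc}
\toprule
$f(i)$ & predictions & competitive ratio\\
\midrule
$2^i-1$ & $O(k^\epsilon)\,\OPT$ & $1+O(\log(1+\eta/\OPT))$\\[.5ex]
$i^2$ & $O(\log^2k)\,\OPT$ & $1+O(\sqrt{\eta/\OPT})$\\[.5ex]
$i$ & $O(\log k)\,\OPT$ & $1+O(\eta/\OPT)$\\
\bottomrule
\end{tabular}
\end{table}

The idea is the following. Simulate $\marker$ on the side. At a page fault,
follow the predictor if $\marker$ or $\belady$ also has a page fault, and
follow $\marker$ otherwise. This costs at most $\OPT$ plus twice the number of
wrong predictions followed (Lemma~\ref{lem:evict}). The page faults of
$\marker$ are so spread out that any $n$ fixed time steps contain only
$O(1+\log(1+n/\OPT))\,\OPT$ of them in expectation (Lemma~\ref{lem:marker}).
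Hence few wrong predictions are ever followed. Two short lemmas complete the
proof: one lets us bound the number of queries in every run, and the other lets
us count errors only at queried times.

\subsection{Related work}

The algorithm of \citet{SE24} switches between two modes. One of them runs a
sliding marking phase, divides it into windows, and synchronizes with the
predictor in each window. The analysis bounds the cost of switching and the cost
of each window, assigns a rank to the windows, relates the rank to the cost, to
the error and to the moves of $\belady$, and then decomposes the ranks into level
sets. Our proof needs none of these steps, and $f$ enters only through the
choice of a single parameter. We know of no other proof of their theorem. We
keep two of their ideas: querying at the page faults of $\belady$, which can be
recognized online, and making additional queries so that a lasting mistake of a
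lazy predictor is counted many times. Logarithmic smoothness for action
predictions was first obtained by \citet{ACEPS20}, without $1$-consistency or a
bound on the number of queries.

Following a simulated algorithm by evicting a page missing from its cache goes
back to \citet[Theorem~6]{FKLMSY91}, and \citet{Wei20} applied it to
predictions. Interleaving advised and random evictions appears in
\citet{Roh20} and \citet{CZZTWD25}. \citet{CZTWD26} obtain $1$-consistency by
following predictions at the page faults of the optimum, and they allow further
advised evictions from a budget tied to the cost of a classical algorithm. Our
eviction rule is close to theirs in spirit. \citet{SPDD27} combine
$1$-consistency with the optimal robustness. These five papers on predictions
use next-arrival times or other kinds of predictions, with different error
measures, and do not give Theorem~\ref{thm:main}. What we add is the use of the
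fault times of $\marker$ as a random sample of the predictions, which yields
smoothness directly.

\section{Preliminaries}
\label{sec:prelim}

Fix a request sequence $r_1,\dots,r_T$. All caches start with the same $k$
pages; an empty cache can be filled with dummy pages. An algorithm is
\emph{lazy} if it changes its cache only at a page fault, by exchanging one
page for the requested one. All algorithms below are lazy. We write $A_t$,
$B_t$ and $M_t$ for the caches of our algorithm, $\belady$ and $\marker$ after
serving $r_t$, and $F_A$, $F_B$ and $F_M$ for the sets of times at which they
have a page fault. Thus $\ALG=|F_A|$ and $\OPT=|F_B|$. We assume $k\ge2$ and
$\OPT\ge1$, the other cases being trivial.

\subsection{Action predictions}

We use the model of \citet{SE24}. The predictor is a lazy caching algorithm
with cache $P_t$ after serving $r_t$. Like the requests, the sets $P_t$ do not
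depend on our random choices. A query at time $t$ reports an arbitrary page of
$A_{t-1}\setminus P_t$, if there is one. Its error is $|B_t\setminus P_t|$, and
$\eta$ is the sum of these errors over the queried times. Some of our query
times are random; Theorem~\ref{thm:main} holds even if $\eta$ is taken to be
the smallest value of this sum over all runs. It therefore also holds if errors
are summed over all time steps. We denote by
\[ W=\{t \mid P_t\ne B_t\} \]
the set of times at which the predictor is wrong.

\subsection{Belady's algorithm and Marker}

At a page fault, $\belady$ evicts a page whose next request comes last. This
rule is optimal however ties are broken \citep{Bel66,BEY98}. This is the only
fact about caching that we use without proof.

\begin{observation}[\citealp{SE24}]
\label{obs:belady}
Whether $t\in F_B$ is determined by $r_1,\dots,r_t$.
\end{observation}

Indeed, the first $t$ steps of $\belady$ obey its rule for the input
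$r_1,\dots,r_t$, and so are optimal for that input. Hence $t\in F_B$ exactly
when the optimal cost of $r_1,\dots,r_t$ exceeds that of $r_1,\dots,r_{t-1}$.

The rest of this section is the analysis of $\marker$ by \citet{FKLMSY91}, in
the form we need. Cut the input greedily into \emph{phases}, maximal intervals
with at most $k$ distinct pages. At a page fault, $\marker$ evicts a uniformly
random cached page not yet requested in the current phase. It therefore starts
each phase with the $k$ pages of the previous phase, or with the initial cache.
These pages are \emph{old}, and the other pages requested in the phase are
\emph{clean}. The first request to a page in a phase is its \emph{arrival}.

Let $\mu_t=1$ at the arrival of a clean page, and $\mu_t=0$ if $t$ is not an
arrival. At the arrival of an old page, let $\mu_t=c_t/u_t$, where, just before
time $t$, exactly $c_t$ clean pages have arrived and $u_t$ old pages have not.
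Write $\mu(X)=\sum_{t\in X}\mu_t$ and $m_t=\mu_1+\dots+\mu_t$. These numbers
can be computed online.

\begin{observation}
\label{obs:indep}
The events $t\in F_M$ are mutually independent, and $\Pr[t\in F_M]=\mu_t$.
\end{observation}

Only the arrival of an old page needs an argument. At that moment, exactly
$c_t$ of the $u_t$ old pages yet to arrive are missing from $M_{t-1}$.
Permuting these $u_t$ pages maps each run of $\marker$ on the phase so far to an
equally likely run with the same fault times. So $r_t$ is missing with
probability $c_t/u_t$, even conditioned on the set of all earlier fault times.

\begin{lemma}
\label{lem:marker}
We have $m_T\le(4+2\ln k)\,\OPT$, and every set $X$ of time steps satisfies
\[ \mu(X)\le\big(5+2\ln(1+|X|/\OPT)\big)\,\OPT. \]
\end{lemma}
\begin{proof}
Consider a phase with $c$ clean pages. Together with the previous phase it
contains $k+c$ distinct pages, so $\belady$ pays at least $c$ during the two.
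If it is the first phase, $\belady$ pays at least $c$ in the phase itself.
Hence the values of $c$ sum to at most $2\,\OPT$.

Let $z\ge1$. Phases with $c=0$ contribute nothing, so let $c\ge1$. The old
arrivals of the phase have distinct values $u_t\le k$, and
$\mu_t\le\min\{1,c/u_t\}$. The clean arrivals and the old arrivals with
$u_t\le cz$ thus contribute at most
\[ c+c+\sum_{c<u\le cz}\frac cu\le c\,(2+\ln z), \]
which is at most $(4+2\ln z)\,\OPT$ over all phases. For $z=k$ no arrivals
remain, and we get the first bound. In general, each remaining arrival has
$\mu_t<1/z$, so $\mu(X)\le(4+2\ln z)\,\OPT+|X|/z$. Take $z=1+|X|/\OPT$.
\end{proof}

\section{Bounded number of predictions}
\label{sec:main}

Our algorithm $\shadow_q$ has one parameter $q\ge1$. Let $N_t$ be the number of
page faults of the simulated $\marker$ up to time $t$, so that $\E[N_t]=m_t$.
Define
\begin{align*}
K&=F_B\cup\{t\in F_M\mid N_{t-1}\le 3m_t\},\\
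Q&=F_B\cup\{t\mid \lfloor q\,m_t\rfloor>\lfloor q\,m_{t-1}\rfloor\}.
\end{align*}
The algorithm follows the predictor at the times in $K$. One should think of
$K$ as $F_B\cup F_M$: the condition on $N_{t-1}$ only limits the number of
queries in unlucky runs of $\marker$. The set $Q$ is a deterministic schedule of
queries. Answers received outside $K$ are ignored. Like the answers that are
overwritten within a window in the algorithm of \citet{SE24}, they matter
because they count towards $\eta$.

\begin{algorithm2e}[ht]
\caption{$\shadow_q$}
\label{alg:shadow}
\ForEach{request $r_t$}{
  serve $r_t$ in the simulation of $\marker$\;
  \lIf{$t\in K\cup Q$}{query the predictor}
  \If{$r_t\notin A_{t-1}$}{
    \lIf{$t\in K$}{evict the reported page of $A_{t-1}\setminus P_t$}
    \lElse{evict any page of $A_{t-1}\setminus M_t$}
    load $r_t$\;
  }
}
\end{algorithm2e}

Membership in $K$ and $Q$ can be decided online by
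Observation~\ref{obs:belady}. The page to be evicted exists, because $P_t$ and
$M_t$ have $k$ pages and contain $r_t\notin A_{t-1}$.

The following lemma summarizes the performance of the algorithm. It does not
involve $f$. We prove it in Section~\ref{sec:analysis}.

\begin{lemma}
\label{lem:main}
In every run, $\shadow_q$ makes $O(q\log k)\,\OPT$ queries. Let $n=|W\cap Q|$
and $x=n/\OPT$. Then
\begin{align}
\E[\ALG]&\le(12+4\ln k)\,\OPT, \label{eq:robust}\\
\E[\ALG]&\le\big(14+4\ln(1+x)+2x/q\big)\,\OPT, \label{eq:smooth}\\
\E[\ALG]&\le(1+5x)\,\OPT. \label{eq:consistent}
\end{align}
\end{lemma}

\subsection{Choice of the parameter}
\label{sec:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $f$ is given only on integers, interpolate it linearly. Let $L=\log k\ge1$
and $q=\lceil f(L)/L\rceil$. Convexity and $f(0)=0$ imply that $f(y)/y$ is
nondecreasing. Hence $qL\le f(L)+L\le(1+1/f(1))f(L)$, and $\shadow_q$ makes
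$O(f(\log k))\,\OPT$ queries, each reporting at most one page. Robustness is
\eqref{eq:robust}.

Every time in $W\cap Q$ is queried in every run and has error at least $1$, so
$n\le\eta$. It is thus enough to show $\E[\ALG]/\OPT\le1+24y$ for
$y=f^{-1}(x)$.
\begin{itemize}
\item If $y\le1$, then $x\le yf(1)\le y$, and \eqref{eq:consistent} gives the
bound $1+5y$.
\item If $1<y\le L$, then $x\le yf(L)/L\le qy$ and
$1+x\le1+f(\lceil y\rceil)\le2^{y+1}$. So \eqref{eq:smooth} gives the bound
$18+6y\le24y$.
\item If $y>L$, then \eqref{eq:robust} gives the bound $16L\le16y$.\qedhere
\end{itemize}
\end{proof}

For $f(i)=2^i-1$, \citet{SE24} note that $O(\sqrt k)\,\OPT$ predictions are
enough. To obtain this, and the first row of Table~\ref{tab:f}, take
$q=k^{\epsilon/2}$. Use \eqref{eq:consistent} if $x\le1$, use
\eqref{eq:smooth} if $1<x\le q$, and use \eqref{eq:robust} with
$\ln k\le(2/\epsilon)\ln x$ if $x>q$.

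\subsection{Analysis of \texorpdfstring{$\shadow_q$}{Shadow}}
\label{sec:analysis}

We begin with the counting inequality. The only property of $K$ it uses is
$F_B\subseteq K$.

\begin{lemma}
\label{lem:evict}
In every run, $\ALG\le\OPT+2\,|K\cap W|+|F_M\setminus K|$.
\end{lemma}
\begin{proof}
Let $t\in F_A\setminus F_B$. The page $r_t$ lies in $B_{t-1}$, so it is an
initial page or was requested earlier. It has therefore been in our cache. Let
$s<t$ be the last time at which we evicted it. Then $t$ is the first request
after $s$ to the page evicted at $s$, so the map $t\mapsto s$ is injective. A
lazy algorithm cannot load $r_t$ between $s$ and $t$. Hence $r_t\in B_s$, and
if $t\notin F_M$, then also $r_t\in M_s$.

If $s\in K$, then $r_t\in B_s\setminus P_s$, and so $s\in K\cap W$. Otherwise
$s\in F_A\setminus K$. By injectivity,
\[ \ALG-\OPT\le|F_A\setminus F_B|\le|K\cap W|+|F_A\setminus K|. \]
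Now let $t\in F_A\setminus K$ with $t\notin F_M$. Since $F_B\subseteq K$, the
time $s$ is defined, and $r_t\in M_s$. An eviction at a time $s\notin K$ never
removes a page of $M_s$. So $s\in K$, and as before $s\in K\cap W$. By
injectivity again,
\[ |F_A\setminus K|\le|K\cap W|+|F_M\setminus K|. \qedhere \]
\end{proof}

The last term of Lemma~\ref{lem:evict} is negligible.

\begin{lemma}
\label{lem:cap}
$\E\,|F_M\setminus K|\le1$.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:indep},
$\E[e^{N_{t-1}}]=\prod_{s<t}(1+(e-1)\mu_s)\le e^{2m_t}$. Markov's inequality
gives $\Pr[N_{t-1}>3m_t]\le e^{-m_t}$. This event is independent of $t\in F_M$,
and $\mu_t=m_t-m_{t-1}$. Therefore
\[
\E\,|F_M\setminus K|\le\sum_t(m_t-m_{t-1})\,e^{-m_t}
\le\int_0^\infty e^{-v}\,dv=1. \qedhere
\]
\end{proof}

Next we bound the effect of the mistakes that the schedule $Q$ does not see.

\begin{lemma}
\label{lem:unseen}
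We have $\mu(W\setminus Q)\le n/q$. If $n=0$, then $W=\emptyset$.
\end{lemma}
\begin{proof}
Let $t\in W\setminus Q$, so that $t\notin F_B$. Then $t-1\in W$: otherwise
$P_{t-1}=B_{t-1}$ contains $r_t$, neither cache changes, and $t\notin W$. Since
$0\notin W$, walking back from $t$ we stay in $W$ until we reach a time
$s\in W\cap Q$. Thus $W\setminus Q$ is covered by at most $n$ intervals
$(s,s']$ disjoint from $Q$, one for each $s\in W\cap Q$. Each of them has
$\lfloor q\,m_{s'}\rfloor=\lfloor q\,m_s\rfloor$, and so
$\mu((s,s'])=m_{s'}-m_s<1/q$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By the definitions of $K$ and $Q$, we have $|K\cup Q|\le\OPT+(3m_T+1)+q\,m_T$.
This is $O(q\log k)\,\OPT$ by Lemma~\ref{lem:marker}.

Lemmas~\ref{lem:evict} and~\ref{lem:cap} give
\begin{equation}
\label{eq:master}
\E[\ALG]\le\OPT+2\,\E|K\cap W|+1.
\end{equation}
Since $K\subseteq F_B\cup F_M$ and $W$ is not random,
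$\E|K\cap W|\le\OPT+\mu(W)$. Hence $\E[\ALG]\le4\,\OPT+2\mu(W)$. Now
\eqref{eq:robust} follows from $\mu(W)\le m_T\le(4+2\ln k)\,\OPT$, and
\eqref{eq:smooth} follows from Lemmas~\ref{lem:marker} and~\ref{lem:unseen}:
\[
\mu(W)=\mu(W\cap Q)+\mu(W\setminus Q)\le\big(5+2\ln(1+x)+x/q\big)\,\OPT.
\]

For \eqref{eq:consistent}, we use $K\subseteq Q\cup F_M$, which gives
$\E|K\cap W|\le n+\mu(W\setminus Q)\le2n$. If $n\ge1$, then \eqref{eq:master}
yields $\E[\ALG]\le\OPT+5n$. If $n=0$, then $P_t=B_t$ for all $t$ by
Lemma~\ref{lem:unseen}, and $A_t=B_t$ by induction. Indeed, when
$A_{t-1}=B_{t-1}$, we have a page fault only if $t\in F_B\subseteq K$, and then
we evict the unique page of $B_{t-1}\setminus B_t$. So $\ALG=\OPT$.
\end{proof}

\section{Conclusions}

The theorem of \citet{SE24} follows from taking advice at the page faults of
$\belady$ and of a simulated $\marker$. The proof also shows where the
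dependence on $f$ comes from. The eviction rule does not involve $q$, and the
schedule $Q$ is needed only because $\eta$ counts just the received
predictions. If errors are summed over all time steps, as in \citet{ACEPS20},
then $|W|\le\eta$ and the queries outside $K$ can be dropped. Applying
Lemma~\ref{lem:marker} to $W$ then gives the competitive ratio
$O(1+\log(1+\eta/\OPT))$ with only $O(\log k)\,\OPT$ predictions.

\end{document}
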